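# Assessing solution quality in stochastic programs without continuity or compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single replication procedure of Bayraksan and Morton solves one sampled problem and returns a confidence interval on the optimality gap of a fixed candidate solution. They proved its asymptotic validity for continuous costs with a square-integrable envelope on a compact feasible set. We show that, for i.i.d. sampling and confidence levels of at least 50%, one condition suffices besides measurability and a finite gap: the cost difference to the candidate has bounded variance along some minimizing sequence. The procedure is unchanged, the feasible set is arbitrary, and the sampled solutions need not be consistent. The same holds for the two-replication procedures. For levels above 50% we also prove a finite-sample result. If the variance bound is $\sigma^2$, the estimated standard deviation is floored at $\tau\le\sigma$, and the problem with $n$ observations is solved to within $\tau/\sqrt n$, then coverage falls more than $\delta$ below its nominal value in only $O(\delta^{-1}\log(2/\delta)\log(2\sigma/\tau))$ dyadic ranges of sample sizes. The constant depends only on the confidence level. For small $\delta$ and $\sigma\ge4\tau$, this bound is optimal up to the factor $\log(2/\delta)$.

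## 1. Introduction

Our subject is the stochastic program

$$z^*=\inf_{x\in X}Ef(x,\xi).\tag{SP}$$

Here $X$ is any nonempty set, and $\xi$ is a random element of a separable metric space $\Xi$, with law $\nu$. Each $f(x,\cdot)$ is a Borel function with values in $(-\infty,\infty]$ and a well-defined expectation, and $z^*$ is finite. Given independent and identically distributed (i.i.d.) copies $\xi^1,\xi^2,\dots$ of $\xi$, the sampled problem is

$$z_n^*=\inf_{x\in X}\frac1n\sum_{i=1}^nf(x,\xi^i).\tag{SP$_n$}$$

Fix a candidate $\hat x\in X$ whose cost $f(\hat x,\cdot)$ is real-valued and integrable. We want an upper confidence limit for its optimality gap $\mu=Ef(\hat x,\xi)-z^*$.

Bayraksan and Morton [2, Theorem 1] obtained an asymptotically valid limit from a single instance of $(\mathrm{SP}_n)$. They assumed that

- (A1) $f(\cdot,\xi)$ is continuous with probability one (w.p.1);
- (A2) $E\sup_{x\in X}f^2(x,\xi)<\infty$;
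- (A3) $X$ is a nonempty compact subset of $\mathbb R^d$.

These conditions leave out general integer recourse, models without relatively complete recourse, unbounded decisions and infinite-dimensional policies. We replace all three by the following.

**(V)** There are $\sigma<\infty$ and $x^1,x^2,\ldots\in X$ such that $Ef(x^k,\xi)\to z^*$ and $\operatorname{var}[f(\hat x,\xi)-f(x^k,\xi)]\le\sigma^2$ for all $k$.

Condition (V) follows from (A2) alone. It also holds as soon as $f(\hat x,\xi)-f(x^*,\xi)$ has finite variance for one optimal solution $x^*$, whatever the behavior of the other decisions.

Our main result, Theorem 1, is that the procedure of [2] is asymptotically valid under (V) at every confidence level of at least 50%. The difficulty is that (V) gives no uniform law of large numbers. The solution of $(\mathrm{SP}_n)$ can overfit at every sample size, and its sample variance can stay well below the variance of every optimal solution. We show that whenever this happens, the gap estimator has a correspondingly lighter lower tail.

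Section 2 recalls the procedure and related work, and Section 3 proves the main result. Section 4 treats two replications and data-dependent sample sizes. Section 5 bounds the number of scales at which a floored version of the interval can undercover. Section 6 examines the sharpness of that bound and of (V), and Section 7 concludes.

## 2. Single replication procedure

Put $g(x,\xi)=f(\hat x,\xi)-f(x,\xi)$, so that $\mu=\sup_xEg(x,\xi)$. Define

$$\bar g_n(x)=\frac1n\sum_{i=1}^ng(x,\xi^i),\qquad G_n=\sup_{x\in X}\bar g_n(x)=\frac1n\sum_{i=1}^nf(\hat x,\xi^i)-z_n^*,$$

and, when $\bar g_n(x)$ is finite,

$$s_n^2(x)=\frac1{n-1}\sum_{i=1}^n\big(g(x,\xi^i)-\bar g_n(x)\big)^2 .$$

We also regard $G_n$ as a function defined at every point of $\Xi^n$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**SRP:**

*Input:* A candidate $\hat x$, a value $\alpha\in(0,1/2]$, a sample size $n\ge2$ and a tolerance $\varepsilon_n\ge0$.

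*Output:* A confidence interval on $\mu$ with nominal level $1-\alpha$.

1. Draw $\xi^1,\dots,\xi^n$ independently from $\nu$.
2. Find any $\varepsilon_n$-optimal solution $x_n^*$ of $(\mathrm{SP}_n)$, and set $s_n=s_n(x_n^*)$.
3. Report $[0,\;G_n+z_\alpha s_n/\sqrt n\,]$.

The case $\varepsilon_n=0$ is the procedure analyzed in [2]. We allow any deterministic $\varepsilon_n\to0$, since the infimum need not be attained. If $z_n^*=-\infty$, we set $G_n=s_n=\infty$ and use the convention $0\cdot\infty=0$. Using Student's quantile, or a solver's lower bound in place of $z_n^*$, only enlarges the interval.

Throughout, $G_n$ and $s_n$ are assumed to be measurable functions of the sample for the completion of $\nu^n$. Nothing else is assumed about how $x_n^*$ is selected.

Statistical lower bounds based on $z_n^*$ go back to Norkin et al. [14] and Mak et al. [11]. Shapiro [18] derived limit laws for $z_n^*$, and Eichhorn and Römisch [6] obtained limit laws and resampling intervals for mixed-integer recourse from Donsker theorems. Nguyen et al. [13] dispense with continuity but require uniform control of the empirical objective. Other intervals use empirical likelihood under regularity conditions [5], or convexity and light tails with known constants [8].

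Two lines of work avoid complexity restrictions by changing the method. Lam and Qian [10] allow non-Donsker costs by averaging many resampled problems, and their conditions include a square-integrable envelope. Takatsu and Kuchibhotla [19] use sample splitting to build confidence sets for an optimal solution. For the SRP itself, the closest result we know remains [2, Theorem 1]. Van Beesten et al. [4, Remark 1] list (A1)–(A3) as its requirements, and for that reason suggest bounding the auxiliary variables of risk-averse models in advance.

## 3. Validity under a variance condition

The proof in [2] compares $G_n$ with $\bar g_n(x)$ at an optimal solution of least variance. We keep this comparison but use a larger class of comparison functions.

For $h\in L^2(\nu)$, write $\bar h_n=n^{-1}\sum_{i\le n}h(\xi^i)$. Define

$$\mathcal D=\{h\in L^2(\nu):\ \bar h_n\le G_n\text{ w.p.1 for every }n\ge1\},\qquad \mathcal H=\{h\in\mathcal D:\ Eh(\xi)=\mu\}.$$

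We call the members of $\mathcal H$ *virtual solutions*. Every optimal $x^*$ with $g(x^*,\cdot)\in L^2(\nu)$ gives one, but a virtual solution need not correspond to any decision.

We use the strong law for bounded V-statistics. If $\nu_N$ is the empirical measure of $\xi^1,\dots,\xi^N$ and $k$ is bounded and measurable on $\Xi^r$, then

$$\int k\,d\nu_N^r\to\int k\,d\nu^r\quad\text{w.p.1}.\tag{1}$$

This is Hoeffding's strong law for U-statistics [17, §5.4], applied to the symmetrization of $k$. Tuples with a repeated index form a vanishing fraction of all tuples and do not affect the limit. Treating a sampled optimal value as the kernel of a symmetric statistic is also the starting point of [10].

**Proposition 1.** *Assume (V).*

*(i) The set $\mathcal H$ has a unique element $h^*$ of least variance. Its standard deviation $\sigma_*$ is at most $\sigma$.*

*(ii) The following holds w.p.1. For every infinite set of indices $N$ and every choice of $x_N\in X$ along it,*

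$$\liminf_N\bar g_N(x_N)\ge\mu\quad\Longrightarrow\quad\liminf_Ns_N(x_N)\ge\sigma_* .$$

*(iii) For the SRP, $\liminf_{n\to\infty}s_n\ge\sigma_*$ w.p.1.*

*Proof.* (i) The set $\mathcal D$ is convex. It is closed in $L^2(\nu)$, because a convergent sequence has an almost everywhere convergent subsequence. Hence it is weakly closed.

The functions $g(x^k,\cdot)$ from (V) belong to $\mathcal D$ and are bounded in $L^2(\nu)$. A weak limit point has mean $\mu$ and variance at most $\sigma^2$. Thus $\mathcal H$ is nonempty, closed and convex, and it has a unique element of least norm. On $\mathcal H$, minimizing the norm is the same as minimizing the variance.

(ii) We first fix an event of probability one that does not depend on the $x_N$. On that event we construct a virtual solution from the $x_N$.

*Step 1: the event.* Let $\mathcal A$ be a countable algebra generating the Borel sets of $\Xi$. For $m\ge1$ and rational $t$, choose a Borel set $D_{m,t}\subseteq\{G_m\le t\}\subseteq\Xi^m$ with the same $\nu^m$-measure as $\{G_m\le t\}$. Let $\Psi$ be the countable family of indicators of the sets

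$$D_{m,t}\cap(A_1\times\dots\times A_m),\qquad m\ge1,\quad t\in\mathbb Q,\quad A_1,\dots,A_m\in\mathcal A .$$

For $\psi\in\Psi$ with $m$ arguments and $j\le m$, write $\psi(u;v)$ for its value when the $j$th argument is $u$ and the others are $v\in\Xi^{m-1}$. Put

$$\psi_j(u)=\int\psi(u;v)\,d\nu^{m-1}(v),\qquad\psi_{j,N}(u)=\int\psi(u;v)\,d\nu_N^{m-1}(v).$$

Let $\mathcal L$ be the linear span of the constant $1$ and all the $\psi_j$. W.p.1, simultaneously for all $\psi$, $j$ and $w\in\mathcal L$,

$$\int\psi\,d\nu_N^m\to\int\psi\,d\nu^m,\qquad\int(\psi_{j,N}-\psi_j)^2d\nu_N\to0,\qquad\int w^2d\nu_N\to\int w^2d\nu .\tag{2}$$

The first limit is (1). The second is (1) for the kernel

$$(u,v,v')\mapsto\big(\psi(u;v)-\psi_j(u)\big)\big(\psi(u;v')-\psi_j(u)\big),$$

whose integral under $\nu^{2m-1}$ is zero. The third follows by applying (1) to the countably many products of two spanning functions. Fix a sample path on which (2) holds.

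*Step 2: a limit function.* Suppose that $\liminf\bar g_N(x_N)\ge\mu$ and that $s_N(x_N)\to b<\infty$ along a subsequence. We must show $b\ge\sigma_*$. All limits below are along this subsequence. For large $N$, set

$$y_{N,i}=g(x_N,\xi^i)-\bar g_N(x_N)+\min\{\bar g_N(x_N),\mu\},\qquad i\le N .$$

Then $y_{N,i}\le g(x_N,\xi^i)$, and

$$\frac1N\sum_iy_{N,i}\to\mu,\qquad\frac1N\sum_iy_{N,i}^2\to\mu^2+b^2 .$$

Let $\ell_N(w)=N^{-1}\sum_iy_{N,i}w(\xi^i)$. By the Cauchy–Schwarz inequality and (2),

$$\limsup_N|\ell_N(w)|\le(\mu^2+b^2)^{1/2}\|w\|_{L^2(\nu)},\qquad w\in\mathcal L .$$

Since $\mathcal L$ has a countable spanning set, a diagonal argument gives a further subsequence along which $\ell_N(w)$ converges for every $w\in\mathcal L$. The limit is a linear functional obeying the same bound. By the Riesz representation theorem, there is $h\in L^2(\nu)$ with

$$\|h\|^2_{L^2(\nu)}\le\mu^2+b^2,\qquad\ell_N(w)\to\int hw\,d\nu\quad(w\in\mathcal L).$$

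Taking $w=1$ shows that $h$ has mean $\mu$. Its variance is therefore at most $b^2$.

*Step 3: $h$ is a virtual solution.* Take $\psi\in\Psi$, with parameters $m$ and $t$. For any indices $i_1,\dots,i_m\le N$, with repetitions allowed, $\psi(\xi^{i_1},\dots,\xi^{i_m})=1$ implies

$$\frac1m\sum_{j=1}^my_{N,i_j}\le\frac1m\sum_{j=1}^mg(x_N,\xi^{i_j})\le G_m(\xi^{i_1},\dots,\xi^{i_m})\le t .$$

The middle inequality uses only that $x_N\in X$. Multiplying by $\psi$ and averaging over all $N^m$ tuples gives

$$\frac1m\sum_{j=1}^m\ell_N(\psi_{j,N})\le t\int\psi\,d\nu_N^m .$$

By the Cauchy–Schwarz inequality and (2), $\ell_N(\psi_{j,N})-\ell_N(\psi_j)\to0$. Passing to the limit and applying Fubini's theorem, we obtain

$$\int_{A_1\times\dots\times A_m}\mathbf 1_{D_{m,t}}(u)\Big(\frac1m\sum_{j=1}^mh(u_j)-t\Big)d\nu^m(u)\le0 .$$

This inequality extends to finite disjoint unions of such rectangles, which form an algebra. By the monotone class theorem it extends to all Borel subsets of $\Xi^m$. Hence $m^{-1}\sum_jh(u_j)\le t$ for $\nu^m$-almost every $u$ with $G_m(u)\le t$.

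Letting $t$ range over the rationals gives $m^{-1}\sum_jh(u_j)\le G_m(u)$ almost everywhere, for every $m$. Thus $h\in\mathcal H$, and $\sigma_*\le b$.

(iii) W.p.1, $G_n\ge\bar h_n^*\to\mu$. At indices with $G_n<\infty$ we have $\bar g_n(x_n^*)\ge G_n-\varepsilon_n$, so (ii) applies along these indices if there are infinitely many. At all other indices, $s_n=\infty$. □

One function, $h^*$, now bounds the gap estimator from below and bounds the variance estimator from below in the limit. The concluding argument of [2] needs nothing more.

**Theorem 1.** *Assume (V), and let $0<\alpha\le1/2$. For the SRP with $\varepsilon_n\to0$,*

$$\liminf_{n\to\infty}P\Big(\mu\le G_n+\frac{z_\alpha s_n}{\sqrt n}\Big)\ge1-\alpha .\tag{3}$$

*Proof.* If $\sigma_*=0$, then $G_n\ge\bar h_n^*=\mu$ w.p.1, and the coverage is one for every $n$. Otherwise fix $0<c<1$. Since $z_\alpha\ge0$ and $G_n\ge\bar h_n^*$,

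$$P\Big(\mu>G_n+\frac{z_\alpha s_n}{\sqrt n}\Big)\le P(s_n<c\sigma_*)+P\Big(\frac{\sqrt n(\bar h_n^*-\mu)}{\sigma_*}<-cz_\alpha\Big).\tag{4}$$

The first term tends to zero by Proposition 1(iii). The second tends to $\Phi(-cz_\alpha)$ by the central limit theorem. Let $c\uparrow1$. □

Theorem 1 concerns coverage only. Under (V), $G_n$ need not converge to $\mu$. The next example shows that virtual solutions are needed in the proof, and that (3) can hold with equality when the sampled solutions are inconsistent. In all examples, $\bar\xi$ and $\hat s_n$ denote the sample mean and sample standard deviation of $\xi^1,\dots,\xi^n$, and $\varepsilon_n=0$.

*Example 1.* Let $\xi\sim N(0,1)$. Let $X$ consist of two points $\hat x,x^*$ and all finite sets $Q\subset\mathbb R$, with

$$f(\hat x,\xi)=0,\qquad f(x^*,\xi)=-1-2\xi,\qquad f(Q,\xi)=-\xi-\mathbf 1\{\xi\in Q\}.$$

Then $x^*$ is the unique optimum, $\mu=1$, and $G_n=\max\{0,\,1+2\bar\xi,\,1+\bar\xi\}$.

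When $-1<\bar\xi<0$, an event whose probability tends to $1/2$, the sampled solution is a set containing the sample. Its optimality gap is $1$, and $s_n=\hat s_n$ is close to $1$. The standard deviation at $x^*$ is $2$, so comparison with $x^*$ cannot give (3). However, $h(\xi)=1+\xi$ is a virtual solution. Apart from an event of vanishing probability, the interval misses exactly when $\sqrt n\,\bar\xi<-z_\alpha\hat s_n$. The coverage therefore tends to $1-\alpha$. □

The theorem in [2] is stated for all $\alpha\in(0,1)$. We omit $\alpha>1/2$ because (3) can fail there even under (A1)–(A3). Take $X=[-1,1]$, $f(x,\xi)=x^2/2-x\xi$, $\xi\sim N(0,1)$, $\hat x=0$ and $z_\alpha=-1$. For $|\bar\xi|\le1$ we have $G_n=\bar\xi^2/2$ and $s_n=|\bar\xi|\hat s_n$. The probability in (3) tends to $2\Phi(-2)\approx0.046$, whereas $1-\alpha\approx0.159$.

## 4. Two-replication and sequential procedures

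Apply steps 1 and 2 of the SRP to two independent samples of size $n$, obtaining $(G_{n,1},s_{n,1})$ and $(G_{n,2},s_{n,2})$. The independent and averaged two-replication procedures of [2] use the following upper limits.

**I2RP:** $\quad G_{n,1}+z_\alpha s_{n,2}/\sqrt n$.

**A2RP:** $\quad\frac12(G_{n,1}+G_{n,2})+z_\alpha s_n'/\sqrt{2n}$, where $(s_n')^2=\frac12(s_{n,1}^2+s_{n,2}^2)$.

**Theorem 2.** *Under the hypotheses of Theorem 1, the coverage probabilities of the I2RP and the A2RP have limit inferior at least $1-\alpha$.*

*Proof.* The function $h^*$ depends only on the problem, so it serves for both samples. If $\sigma_*=0$, both intervals cover w.p.1. Otherwise, Proposition 1(iii) gives $P(\min\{s_{n,1},s_{n,2}\}<c\sigma_*)\to0$ for every $c<1$.

For the I2RP, use (4) with $G_{n,1}$ and $s_{n,2}$. For the A2RP, the averaged gap estimator is w.p.1 at least the mean of $h^*$ over all $2n$ observations, and $s_n'\ge\min\{s_{n,1},s_{n,2}\}$. Thus (4) applies with $2n$ observations. □

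Because Proposition 1 holds along sample paths, we can also enlarge one sample repeatedly and stop at a data-dependent size. Unlike in the sequential procedure of [3], the candidate stays fixed.

We use two results of Robbins and Siegmund [16]. Let $S_n$ be partial sums of i.i.d. variables with mean zero and variance one, and let $B$ be standard Brownian motion. Let $\beta$ be positive and continuous on $[1,\infty)$, with $\beta(t)/\sqrt t$ nondecreasing and $\int_1^\infty t^{-3/2}\beta(t)e^{-\beta^2(t)/(2t)}dt<\infty$. Then

$$\lim_{m\to\infty}P\big(S_n\ge\sqrt m\,\beta(n/m)\text{ for some }n\ge m\big)=P\big(B(t)\ge\beta(t)\text{ for some }t\ge1\big).\tag{5}$$

Moreover, for $a>0$ and $\beta_a(t)=\sqrt{t(a^2+\log t)}$, the probability that $|B(t)|\ge\beta_a(t)$ for some $t\ge1$ is $2\Phi(-a)+2a\varphi(a)$.

**Theorem 3.** *Assume (V). Compute $G_n$ and $s_n$ from the first $n$ terms of one i.i.d. sequence, with $\varepsilon_n\to0$. For every $a>0$,*

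$$\liminf_{m\to\infty}P\Big(\mu\le G_n+s_n\sqrt{\tfrac{a^2+\log(n/m)}{n}}\ \text{ for all }n\ge m\Big)\ge1-2\Phi(-a)-2a\varphi(a).$$

*Proof.* As before, we may assume $\sigma_*>0$. For $0<c<1$, Proposition 1(iii) gives $P(s_n\ge c\sigma_*\text{ for all }n\ge m)\to1$. On this event, a miss at some $n\ge m$ implies, w.p.1,

$$n(\mu-\bar h_n^*)/\sigma_*\ge c\sqrt m\,\beta_a(n/m).$$

The boundary $c\beta_a$ satisfies the conditions of (5). Hence the probability of any miss has limit superior at most $P(M\ge c)$, where $M=\sup_{t\ge1}B(t)/\beta_a(t)$.

By the law of the iterated logarithm, $B(t)/\beta_a(t)\to0$, so a positive supremum is attained. As $c\uparrow1$, the bound therefore decreases to $P(M\ge1)\le2\Phi(-a)+2a\varphi(a)$. □

## 5. Coverage at finite sample sizes

Example 3 of [2] shows that at any prescribed sample size there is a problem on which the SRP covers only about half the time. For $\alpha<1/2$, Theorem 1 therefore has no convergence rate that is uniform over problems. We ask instead at how many scales of $n$ a single problem can undercover.

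Fix $0<\alpha<1/2$ and write $z=z_\alpha>0$. For a floor $\tau>0$, let

$$\pi_n(\tau)=P\Big(\mu>G_n+\frac{z\max\{s_n,\tau\}}{\sqrt n}\Big).$$

Given $\delta>0$, call $n\ge2$ *deficient* if $\pi_n(\tau)>\alpha+\delta$. Let $K(\delta,\tau)$ be the number of ranges $[2^j,2^{j+1})$, $j\ge1$, that contain a deficient $n$. Call a set of positive integers *sparse* if any two of its elements differ by a factor of at least $4$.

### 5.1. Two lemmas

The first lemma needs no third moment. Truncating at $\sqrt m$ and accounting for the errors over all scales is an idea of Friedman et al. [7].

We use Nagaev's inequality [12]. If $S_m$ is a sum of $m$ i.i.d. centered variables with variance $v^2>0$ and third absolute moment $\rho$, then

$$\big|P(S_m\le xv\sqrt m)-\Phi(x)\big|\le\frac{C_0\,\rho}{v^3\sqrt m\,(1+|x|^3)}\qquad(x\in\mathbb R),\tag{6}$$

where $C_0$ is an absolute constant.

**Lemma 1.** *Let $S_m$ be the partial sums of i.i.d. copies of $Y$, where $EY=0$ and $EY^2\le1$. Let $t\in[z/2,z]$ and $0<\eta\le1/2$. In any sparse set, at most $C_1\log(2/\eta)$ elements $m$ satisfy*

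$$P(S_m\le-t\sqrt m)>\Phi(-t)+\eta.\tag{7}$$

*The constant $C_1$ depends only on $z$.*

*Proof.* Put $r=|Y|/\sqrt m$, and define

$$T=E[Y^2;\,r>1],\qquad e_1=E[Y^2/r;\,r>1],\qquad e_2=E[Y^2r;\,r\le1],\qquad e=e_1+e_2 .$$

We claim that, for constants $A_1,A_2>0$ depending only on $z$,

$$P(S_m\le-t\sqrt m)\le\Phi(-t)+A_1e-A_2T.\tag{8}$$

Take $A_2=(z/4)\varphi(3z/2)$ and $A_1=\max\{2,\ 512C_0/z^3,\ 4(1+A_2)/z\}$. If $e_1>z/4$, the right side of (8) exceeds one. Assume then that $e_1\le z/4$, so that $u=t-e_1\ge z/4$.

Let $Y'=Y\mathbf 1\{r\le1\}$ and $v^2=\operatorname{var}Y'$. Then

$$mP(Y\ne Y')\le e_1,\qquad\sqrt m\,|EY'|\le e_1,\qquad v^2\le1-T,\qquad E|Y'-EY'|^3\le8\sqrt m\,e_2 .$$

Thus $P(S_m\le-t\sqrt m)$ is at most $e_1$ plus the probability that the centered truncated sum is at most $-u\sqrt m$. If $v=0$, the latter probability is zero. Otherwise, apply (6) at $x=-u/v$ and use $1/v\ge1+T/2$. In both cases,

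$$P(S_m\le-t\sqrt m)\le e_1+\Phi\big(-u(1+T/2)\big)+8C_0e_2/u^3 .$$

Since $T\le1$ and $\varphi\le0.4$,

$$\Phi\big(-u(1+T/2)\big)\le\Phi\big(-t(1+T/2)\big)+e_1\le\Phi(-t)-A_2T+e_1 .$$

This proves (8).

For real $m>0$, define $\Lambda(m)=E[Y^2r/(1+r)]$. This function is nonincreasing in $m$ and at most one. Considering $r\le1$ and $r>1$ separately gives

$$\frac e2\le\Lambda(m)\le T+e,\qquad\Lambda(m/4)-\Lambda(m)=E\frac{Y^2r}{(1+r)(1+2r)}\ge\frac e6 .$$

If $m$ satisfies (7), then $A_1e>\eta+A_2T$ by (8). It follows that

$$\Lambda(m)\ge\frac{\eta}{2A_1},\qquad\Lambda(m/4)\ge(1+\kappa)\Lambda(m),\quad\text{where }\kappa=\frac1{6(1+A_1/A_2)} .$$

If $m_1>\dots>m_k$ belong to a sparse set and satisfy (7), then $m_{i+1}\le m_i/4$. Hence $1\ge\Lambda(m_k/4)\ge(1+\kappa)^k\eta/(2A_1)$, which bounds $k$ as claimed. □

The second lemma is a coupling in the spirit of Hájek [9].

**Lemma 2.** *Let $N\ge2$ and $1\le m\le N$. Let $y_1,\dots,y_N$ satisfy $\sum_iy_i=0$ and $\sum_iy_i^2\le N-1$. The sum $S_m$ of $m$ draws from these numbers with replacement and the sum $S_m'$ of $m$ draws without replacement can be coupled so that $E(S_m-S_m')^2\le m^2/N$.*

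*Proof.* Draw $m$ indices with replacement, and let $M_i$ count the draws of $i$. Enlarge the set of drawn indices, uniformly at random, to a set $J$ of size $m$. By symmetry $J$ is uniform, so we may take $S_m'=\sum_{i\in J}y_i$.

The variables $\Delta_i=M_i-\mathbf 1\{i\in J\}$ are exchangeable and sum to zero. Hence $E\Delta_1\Delta_2=-E\Delta_1^2/(N-1)$, and

$$E\Big(\sum_i\Delta_iy_i\Big)^2=\frac{\sum_iy_i^2}{N-1}\,E\sum_i\Delta_i^2\le E\sum_iM_i^2-m=\frac{m(m-1)}N .\qquad\square$$

### 5.2. The number of deficient scales

**Theorem 4.** *Let $0<\alpha<1/2$. There is a constant $C$, depending only on $\alpha$, with the following property. If (V) holds with constant $\sigma$, and if $0<\tau\le\sigma$, $0<\delta\le1/2$ and $\varepsilon_n\le\tau/\sqrt n$ for all $n$, then*

$$K(\delta,\tau)\le\frac C\delta\,\log\frac2\delta\,\log\frac{2\sigma}\tau .$$

*Proof.* We show that undercoverage at one sample size forces a quantile of the estimation error to be smaller by a fixed factor at most smaller scales. That quantile can shrink only a limited number of times.

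*Step 1: quantiles.* Define

$$W_n=\frac{\sqrt n(\mu-G_n)}z,\qquad F_n(v)=P(W_n>v),\qquad q_n=\inf\{v>0:F_n(v)\le\alpha+\delta/2\}.$$

Then $\pi_n(\tau)=P(W_n>\max\{s_n,\tau\})$, and right continuity gives $F_n(q_n)\le\alpha+\delta/2$. Since $G_n\ge\bar h_n^*$, Chebyshev's inequality gives $F_n(v)\le\sigma^2/(zv)^2$. For deficient $n$, we also have $F_n(\tau)>\alpha+\delta$. Hence

$$\tau\le q_n\le\frac{\sigma}{z\sqrt\alpha}\qquad\text{for every deficient }n.\tag{9}$$

Let $\mathcal N$ be a finite sparse set of deficient sample sizes. Put

$$\eta=\delta\min\Big\{\frac1{2z+8},\frac z{4z+4}\Big\},\qquad t=z-(2z+2)\eta\in[z/2,z].$$

Fix $N\in\mathcal N$, write $q=q_N$, and let $\mathcal M=\{m\in\mathcal N:m\le\eta^3N\}$.

*Step 2: selecting one sample.* The event

$$\mathcal E=\big\{\max\{s_N,\tau\}<W_N\le q\big\}$$

has probability at least $\pi_N(\tau)-F_N(q)>\delta/2$. For $m\in\mathcal M$, let $U_m$ be the fraction of $m$-element sets $J\subseteq\{1,\dots,N\}$ for which

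$$G_m\big((\xi^i)_{i\in J}\big)<\mu-\frac{z(1-\eta)q}{\sqrt m}.\tag{10}$$

As in the theory of subsampling [15], $U_m$ is a U-statistic with an indicator kernel. Its mean is $F_m((1-\eta)q)$. By Hoeffding's variance bound [17, §5.2.1], its variance is at most $m/N$ times that of its kernel, and so at most $m/(4N)$. Chebyshev's inequality and sparsity give

$$P\big(U_m<F_m((1-\eta)q)-\eta\text{ for some }m\in\mathcal M\big)\le\sum_{m\in\mathcal M}\frac m{4N\eta^2}\le\frac\eta3<\frac\delta2 .$$

We can therefore fix a sample in $\mathcal E$ for which

$$F_m((1-\eta)q)\le U_m+\eta\qquad\text{for all }m\in\mathcal M.\tag{11}$$

*Step 3: using its solution at smaller sizes.* For this sample, $G_N$ is finite, $s_N<q$, and

$$\bar g_N(x_N^*)\ge G_N-\frac\tau{\sqrt N}\ge\mu-\frac{(z+1)q}{\sqrt N}.$$

The numbers $y_i=\big(g(x_N^*,\xi^i)-\bar g_N(x_N^*)\big)/q$ satisfy the hypotheses of Lemma 2. Because $x_N^*$ is feasible in every subsampled problem, (10) implies

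$$\frac1{\sqrt m}\sum_{i\in J}y_i<-z(1-\eta)+(z+1)\sqrt{m/N}\le-z+(2z+1)\eta=-t-\eta .$$

Let $P'$ refer to random draws from the fixed numbers $y_i$. By Lemma 2 and Chebyshev's inequality,

$$U_m\le P'\big(S_m'<-(t+\eta)\sqrt m\big)\le P'(S_m\le-t\sqrt m)+\frac m{N\eta^2}\le P'(S_m\le-t\sqrt m)+\eta .$$

Apply Lemma 1 with $Y$ a uniform draw from $y_1,\dots,y_N$, and use (11). For all but $C_1\log(2/\eta)$ elements $m\in\mathcal M$,

$$F_m((1-\eta)q)\le\Phi(-t)+3\eta\le\alpha+(z+4)\eta\le\alpha+\delta/2 .$$

For these $m$ we have $q_m\le(1-\eta)q_N$. At most $3\log_4(1/\eta)$ elements of $\mathcal N$ lie strictly between $\eta^3N$ and $N$. Set $L=\lceil C_1\log(2/\eta)+3\log_4(1/\eta)\rceil$. We have shown that, for every $N\in\mathcal N$,

$$\#\{m\in\mathcal N:\ m<N,\ q_m>(1-\eta)q_N\}\le L.\tag{12}$$

*Step 4: counting.* List $\mathcal N$ in decreasing order and start at its first element. Whenever at least $L+1$ elements follow the current one, (12) lets us advance at most $L+1$ places while multiplying the quantile by at most $1-\eta$. By (9), at most $\eta^{-1}\log\big(\sigma/(z\sqrt\alpha\,\tau)\big)$ such moves are possible. Consequently,

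$$|\mathcal N|\le(L+1)\Big(1+\frac1\eta\log\frac\sigma{z\sqrt\alpha\,\tau}\Big).$$

Finally, choose one deficient size from each dyadic range that has one, and group the ranges by $j$ modulo $3$. Each group gives a sparse set, and the bound applies to all of its finite subsets. Thus $K(\delta,\tau)$ is at most three times that bound. Since $\eta/\delta$ depends only on $\alpha$, the theorem follows. □

The unmodified SRP misses with probability at most $\pi_n(\tau)+P(s_n<\tau)$. Outside the ranges counted in Theorem 4, its coverage is therefore at least

$$1-\alpha-\delta-P(s_n<\tau).$$

Bayraksan and Morton [2, §6] traced the undercoverage in their experiments to sampled solutions that nearly coincide with the candidate, making $s_n$ small. Theorem 4 shows that any further shortfall exceeding $\delta$ is confined to a number of scales that does not depend on the dimension or structure of the problem.

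## 6. Further analysis

### 6.1. The variance condition

The next two examples, for $0<\alpha<1/2$, rule out two natural weakenings of (V). The first shows that finite variance at every decision is not enough.

*Example 2.* For $p>0$, define the convex decreasing function

$$\gamma(x)=\begin{cases}1/p+1-x,&0\le x\le1,\\ x^{-p}/p,&x\ge1.\end{cases}$$

Let $X=[0,\infty)$, $\hat x=0$, $\xi\sim N(0,1)$ and $f(x,\xi)=\gamma(x)+x\xi$. Then $z^*=0$, and the variance diverges along every minimizing sequence. When $0<\bar\xi<1$,

$$x_n^*=\bar\xi^{-1/(p+1)},\qquad z_n^*=(1+1/p)\,x_n^*\bar\xi,\qquad s_n=x_n^*\hat s_n,\qquad\mu-G_n=z_n^*-z^*.\tag{13}$$

In this case the interval misses exactly when $(1+1/p)\sqrt n\,\bar\xi>z_\alpha\hat s_n$. When $\bar\xi<0$, the sampled problem is unbounded and the interval covers. The coverage thus tends to $\Phi\big(z_\alpha p/(p+1)\big)<1-\alpha$. □

The second example shows that moments of every order below two are not enough, even under (A1) and (A3). It uses rare large values, as in Bahadur and Savage [1].

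*Example 3.* Let $n_k=2^{2^k}$ and $a_k=k!\sqrt{kn_k}$ for $k\ge1$. Let $\xi=a_k$ with probability $1/(kn_k)$, and let $\xi=0$ otherwise. For $0<r<2$,

$$E\xi^r=\sum_k(k!)^r(kn_k)^{r/2-1}<\infty .$$

Take $X=[0,1]$, $\hat x=0$ and $f(x,\xi)=-x\xi$. Then $\mu=E\xi$, and the upper confidence limit is $\bar\xi+z_\alpha\hat s_n/\sqrt n$.

At $n=n_k$, all observations are below $a_k$ with probability at least $1-2/k$. The truncated variable $\xi'=\xi\mathbf 1\{\xi<a_k\}$ satisfies

$$E(\xi')^2=\sum_{j<k}(j!)^2\le2\big((k-1)!\big)^2,\qquad\mu-E\xi'\ge\frac{a_k}{kn_k}=\frac{\sqrt k\,(k-1)!}{\sqrt{n_k}} .$$

By the Chebyshev and Markov inequalities, the limit computed from the truncated observations is $E\xi'+O_P\big((k-1)!/\sqrt{n_k}\big)$. Hence the coverage tends to zero along $n_k$. □

### 6.2. A lower bound on the number of deficient scales

**Proposition 2.** *Let $0<\alpha<1/2$. There are $c,\delta_0>0$, depending only on $\alpha$, with the following property. For $0<\delta\le\delta_0$ and $\sigma\ge4\tau>0$, there is a one-dimensional convex problem satisfying (A1)–(A3), and (V) with constant $\sigma$, for which exact solution of $(\mathrm{SP}_n)$ gives*

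$$K(\delta,\tau)\ge\frac c\delta\log\frac{2\sigma}\tau .$$

*Proof.* By scaling the cost, we may assume $\tau=1$. Write $z=z_\alpha$, and define $p$ by $2p+1=z\varphi(z)/(2\delta)$. For small $\delta_0$ we have $p\ge1$. Restrict Example 2 to $X=[0,\sigma]$. The optimum is $x^*=\sigma$, so (V) holds with constant $\sigma$, and $z^*=\sigma^{-p}/p$.

Put $\theta=2p/(2p+1)$. Suppose that $n\le(z/2)^2(\sigma/2)^{2p+2}$, and consider the event

$$\mathcal E_n=\big\{\bar\xi<1,\ \ \sqrt n\,\bar\xi>\theta z\max\{\hat s_n,1\}\big\}.$$

On this event $\bar\xi>(2/\sigma)^{p+1}$, so (13) holds and $1<x_n^*\le\sigma/2$. Since $x_n^*\bar\xi=(x_n^*)^{-p}$, we have $z^*\le x_n^*\bar\xi/(2p)$. Therefore

$$\mu-G_n\ge\frac{x_n^*\bar\xi}\theta>\frac{z\max\{s_n,1\}}{\sqrt n},$$

and $\pi_n(1)\ge P(\mathcal E_n)$.

The variables $\bar\xi$ and $\hat s_n$ are independent. Also, $E|\hat s_n-1|\le\sqrt{2/(n-1)}$ and $P(\bar\xi\ge1)\le1/n$. Thus, for a constant $C_2$ depending only on $z$,

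$$P(\mathcal E_n)\ge\Phi(-\theta z)-\frac{C_2}{\sqrt n}\ge\alpha+\frac{z\varphi(z)}{2p+1}-\frac{C_2}{\sqrt n}=\alpha+2\delta-\frac{C_2}{\sqrt n}.$$

Every $n\ge2$ with $(C_2/\delta)^2<n\le(z/2)^2(\sigma/2)^{2p+2}$ is therefore deficient. This gives

$$K(\delta,1)\ge(2p+2)\log_2(\sigma/2)-2\log_2(1/\delta)-C_3,$$

where $C_3$ depends only on $z$. For $\sigma\ge4$, we have $\log_2(\sigma/2)\ge\frac13\log_2(2\sigma)\ge1$. Since $2p+2\ge z\varphi(z)/(2\delta)$, the claim follows once $\delta_0$ is small enough. □

Letting $\tau\downarrow0$ in Proposition 2 also shows that the floor cannot be removed from Theorem 4. The unmodified interval misses whenever the floored one does, so for $\delta\le\delta_0$ its number of deficient scales has no bound in terms of $\alpha$, $\delta$ and $\sigma$ alone.

## 7. Conclusions

For a fixed candidate, i.i.d. sampling and confidence levels of at least 50%, the single and two-replication procedures are asymptotically valid under (V). No continuity, compactness, envelope or consistency assumption is needed. A solution fitted to a large sample remains feasible for every subsample, so a persistently small variance estimate forces a light lower tail on the gap estimator.

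For levels above 50%, the same observation bounds the number of scales at which the floored interval undercovers, uniformly over all problems with a given variance bound. We have not optimized the constant in that bound. Whether the factor $\log(2/\delta)$ separating Theorem 4 from Proposition 2 can be removed remains open.

## References

1. Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Stat. **27**, 1115–1122 (1956)
2. Bayraksan, G., Morton, D.P.: Assessing solution quality in stochastic programs. Math. Program. **108**, 495–514 (2006)
3. Bayraksan, G., Morton, D.P.: A sequential sampling procedure for stochastic programming. Oper. Res. **59**, 898–913 (2011)
4. van Beesten, E.R., Koning, N.W., Morton, D.P.: Assessing solution quality in risk-averse stochastic programs. arXiv:2408.15690 (2024)
5. Duchi, J.C., Glynn, P.W., Namkoong, H.: Statistics of robust optimization: a generalized empirical likelihood approach. Math. Oper. Res. **46**, 946–969 (2021)
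6. Eichhorn, A., Römisch, W.: Stochastic integer programming: limit theorems and confidence intervals. Math. Oper. Res. **32**, 118–135 (2007)
7. Friedman, N., Katz, M., Koopmans, L.H.: Convergence rates for the central limit theorem. Proc. Natl. Acad. Sci. USA **56**, 1062–1065 (1966)
8. Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. Optim. Methods Softw. **32**, 1033–1058 (2017)
9. Hájek, J.: Limiting distributions in simple random sampling from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. **5**, 361–374 (1960)
10. Lam, H., Qian, H.: Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905 (2018)
11. Mak, W.K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
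12. Nagaev, S.V.: Some limit theorems for large deviations. Theory Probab. Appl. **10**, 214–235 (1965)
13. Nguyen, H.D., Westerhout, J., Guo, X.: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153 (2026)
14. Norkin, V.I., Pflug, G.Ch., Ruszczyński, A.: A branch and bound method for stochastic global optimization. Math. Program. **83**, 425–450 (1998)
15. Politis, D.N., Romano, J.P.: Large sample confidence regions based on subsamples under minimal assumptions. Ann. Stat. **22**, 2031–2050 (1994)
16. Robbins, H., Siegmund, D.: Boundary crossing probabilities for the Wiener process and sample sums. Ann. Math. Stat. **41**, 1410–1429 (1970)
17. Serfling, R.J.: Approximation Theorems of Mathematical Statistics. Wiley, New York, 1980
18. Shapiro, A.: Asymptotic analysis of stochastic programs. Ann. Oper. Res. **30**, 169–186 (1991)
19. Takatsu, K., Kuchibhotla, A.K.: Honest inference for stochastic optimization. arXiv:2501.07772 (2025)
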